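# HOW NEAR TO INSTABILITY IS A STABLE MATRIX WITH SMALL SEPARATION?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Van Loan showed that the distance from a stable matrix $A$ to the unstable matrices is at least half of $\operatorname{sep}(A)$, the smallest singular value of the Lyapunov transformation, and he asked about a converse. We prove a best possible converse for real matrices and real perturbations, measured in the Frobenius norm. Among real stable matrices with $\|A\|_2\le1$ and real distance to instability at least $\varepsilon$, the infimum of $\operatorname{sep}(A)$ is asymptotic to $2\sqrt2\,\pi\,\varepsilon^2/\log(1/\varepsilon)$ as $\varepsilon\to0$. If the order is at most $n$, where $n\ge2$, the infimum is $\varepsilon^2/\min\{n,\log(e/\varepsilon)\}$ to within absolute constant factors. For complex perturbations the corresponding quantity is of order $\varepsilon^{2-1/n}$.

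**1. INTRODUCTION.** Call $A\in\mathbb C^{n\times n}$ *stable* if its spectrum $\lambda(A)$ lies in the open left half plane, and *unstable* otherwise. Van Loan (1985) studied the following measures of the stability of a stable matrix:

$$\beta(A)=\min\{\|E\|_F \mid A+E \text{ unstable},\ E\in\mathbb C^{n\times n}\},$$

$$\beta_R(A)=\min\{\|E\|_F \mid A+E \text{ unstable},\ E\in\mathbb R^{n\times n}\},$$

$$\operatorname{sep}(A)=\min\{\|AX+XA^H\|_F \mid X\in\mathbb C^{n\times n},\ \|X\|_F=1\}.$$

We use $\beta_R(A)$ only when $A$ is real. Van Loan showed that $\beta(A)=\min_{\omega\in\mathbb R}\sigma_{\min}(A-i\omega I)$, and his Theorem 1.1 and inequality (3.3) give

$$\tfrac12\operatorname{sep}(A)\le\beta(A)\le\beta_R(A)\le\sigma_{\min}(A). \tag{1.1}$$

He asked whether a small value of $\operatorname{sep}(A)$ forces $A$ to be nearly unstable. In this paper we determine the extent to which it does. Throughout, $\|\cdot\|$ is the 2-norm, and $C$ and the constants implied by $O(\cdot)$ are absolute.

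A small example shows what to expect. For $0<\eta\le\frac12$ let

$$A_\eta=\begin{bmatrix}0&1\\-\eta&-\eta\end{bmatrix}. \tag{1.2}$$

A real 2-by-2 matrix with an eigenvalue on the imaginary axis is singular or has trace zero. Since $\|A_\eta\|\le\sqrt2$ and $\sigma_{\min}(A_\eta)\ge\eta/\sqrt2$, it follows that $\beta_R(A_\eta)=\eta/\sqrt2$. Applying $A_\eta-i\sqrt\eta I$ to $(1,i\sqrt\eta)^T$ gives $\beta(A_\eta)\le\eta^{3/2}$, and the choice $X=\operatorname{diag}(1,\eta)$ gives $\operatorname{sep}(A_\eta)\le2\eta^2$. Thus $\beta_R$ can be far larger than $\beta$, and no power of $\operatorname{sep}$ higher than the square root can bound it.

Much of the later literature is about computing the distances. For $\beta$ there is the bisection method of Byers (1988); Noferini and Poloni (2026) give a recent survey. Qiu et al. (1995) found a formula for the real distance in the 2-norm, and Guglielmi et al. (2017) compute upper bounds in the Frobenius norm. Qiu and Davison (1991) used Kronecker sums to obtain *lower* bounds for the real distance, in the direction of (1.1).

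In the opposite direction, the estimate

$$\beta(A)^2\le C\|A\|\operatorname{sep}(A) \tag{1.3}$$

is a standard consequence of the integral formula for the solution of the Lyapunov equation. For related comparisons of $\beta$ with condition numbers, see He (1997) and Godunov (1998). However, (1.3) does not bound $\beta_R$, because the ratio $\beta_R/\beta$ is known to be unbounded (see Hinrichsen and Pritchard (2005, Chapter 5)). Even the optimal comparison between the two distances, Lemma 3.1 below, only turns (1.3) into a cube root bound. We know of no earlier converse to (1.1) for $\beta_R$.

Our main result is that (1.3) survives for real perturbations, at the cost of one logarithm.

THEOREM 1.1. If $A\in\mathbb R^{n\times n}$ is stable and $\ell=\log(e\|A\|/\beta_R(A))$, then

$$\beta_R(A)^2\le\min\Big\{\frac{\ell}{2\sqrt2\,\pi}+C\sqrt\ell,\ \ Cn\Big\}\,\|A\|\operatorname{sep}(A).$$

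Together with (1.1), this gives the two-sided estimate

$$\tfrac12\operatorname{sep}(A)\le\beta_R(A)\le C\left[\|A\|\operatorname{sep}(A)\,\min\Big\{n,\ \log\frac{2e\|A\|}{\operatorname{sep}(A)}\Big\}\right]^{1/2}.$$

The logarithm, its coefficient, and the linear dependence on $n$ in Theorem 1.1 are all best possible. To make this precise, for $0<\varepsilon\le1$ define

$$\operatorname{sep}_n(\varepsilon)=\inf\{\operatorname{sep}(A)\mid A\text{ real, stable, of order}\le n,\ \|A\|\le1,\ \beta_R(A)\ge\varepsilon\},$$

and let $\operatorname{sep}_\infty(\varepsilon)=\inf_n\operatorname{sep}_n(\varepsilon)$.

THEOREM 1.2. We have

$$\lim_{\varepsilon\to0}\ \frac{\log(1/\varepsilon)}{\varepsilon^2}\,\operatorname{sep}_\infty(\varepsilon)=2\sqrt2\,\pi .$$

Moreover, for all $n\ge2$ and $0<\varepsilon\le1$,

$$\frac1C\le\frac{\min\{n,\log(e/\varepsilon)\}}{\varepsilon^2}\,\operatorname{sep}_n(\varepsilon)\le C .$$

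In §2 we treat the easier complex case and find the correct form of (1.3) for each $n$. In §3 we prove Theorem 1.1 by attaching to $A$ an analytic function with positive real part. In §4 we construct the matrices needed for Theorem 1.2.

**2. BOUNDING $\beta(A)$.** For stable $A$ write $R(z)=(zI-A)^{-1}$ and

$$\gamma(A)=\max_{\|u\|=1}\frac1{2\pi}\int_{-\infty}^\infty\|R(i\omega)u\|^2\,d\omega .$$

If $A$ is real, then so is the Hermitian matrix $\int R(i\omega)^HR(i\omega)\,d\omega$, and the maximum is attained at a real $u$. We begin with a standard fact.

LEMMA 2.1. If $A$ is stable, then for all $j$ and $k$,

$$\frac1{2\pi}\int_{-\infty}^\infty|R_{jk}(i\omega)|^2d\omega\le\frac1{\operatorname{sep}(A)}\le\max\{\gamma(A),\gamma(A^H)\}.$$

PROOF. By Plancherel's theorem, the solution of $AX+XA^H=-Y$ is

$$X=\int_0^\infty e^{tA}Ye^{tA^H}dt=\frac1{2\pi}\int_{-\infty}^\infty R(i\omega)YR(i\omega)^H\,d\omega. \tag{2.1}$$

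For the first inequality take $Y=e_ke_k^T$ and consider $X_{jj}$. For the second, note that $|\operatorname{tr}(Z^HRYR^H)|\le\|ZR\|_F\|RY\|_F$ for every $Z$. The Cauchy–Schwarz inequality then gives $|\operatorname{tr}(Z^HX)|\le\sqrt{\gamma(A)\gamma(A^H)}\,\|Z\|_F\|Y\|_F$. Q.E.D.

We also need a theorem of Pólya (see Aigner and Ziegler (2018)). If $p$ is a monic polynomial of degree $n$ with real zeros, then $\{\omega\in\mathbb R\mid |p(\omega)|\le a\}$ has measure at most $4(a/2)^{1/n}$.

THEOREM 2.2. If $A\in\mathbb C^{n\times n}$ is stable, then

$$\beta(A)^{2-1/n}\le4\|A\|^{1-1/n}\operatorname{sep}(A).$$

Conversely, for every $n\ge1$ and $0<\varepsilon\le1$ there is a real stable $A$ of order at most $n$ with $\|A\|\le1$, $\beta(A)\ge\varepsilon$ and $\operatorname{sep}(A)\le C\varepsilon^{2-1/n}$.

PROOF. Let $\|A\|=1$, $\beta=\beta(A)$ and $f(\omega)=\sigma_{\min}(A-i\omega I)$. If $f(\omega)<t\le1$, then $|\omega|<2$, so the eigenvalues $\lambda_j$ satisfy

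$$\prod_j|\omega-\operatorname{Im}\lambda_j|\le|\det(A-i\omega I)|\le3^{n-1}t .$$

Hence the set $\{f<t\}$ has measure at most $12t^{1/n}$. For $t\ge1$ its measure is at most $4t$, and for $t\le\beta$ it is empty. Therefore

$$\int_{-\infty}^\infty\|R(i\omega)\|^2d\omega\le24\int_\beta^1t^{1/n-3}dt+8\int_1^\infty t^{-2}dt\le24\beta^{1/n-2},$$

and Lemma 2.1 gives the inequality.

For the converse let $k\ge2$ and $0<\delta\le1/12$, and let $J$ be the $k$-by-$k$ upper shift matrix. Set

$$G=J-J^T-e_1e_1^T-e_ke_k^T,\qquad A=J-\delta^2J^T-\delta(e_1e_1^T+e_ke_k^T).$$

Then $A=\delta DGD^{-1}$ with $D=\operatorname{diag}(\delta,\ldots,\delta^k)$. We have $\operatorname{Re}y^HGy=-|y_1|^2-|y_k|^2$, and every eigenvector of $G$ has $y_1\ne0$. So $G$ and $A$ are stable.

For real $\nu$ and $y=(i\nu I-G)^{-1}e_k$, the same identity gives $|y_1|^2+|y_k|^2=\operatorname{Re}y_k$, whence $|y_1|\le\frac12$. Thus $|R_{1k}(i\omega)|\le\delta^{-k}/2$.

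If $|\omega|\ge4\delta$, the similarity and the bound $\|G\|\le3$ give $\|R(i\omega)\|\le\delta^{-k}$. If $|\omega|\le4\delta$, then $i\omega I-A$ is within $\frac12$ of $-J$. Splitting off the first column and last row, we have

$$i\omega I-A=\begin{bmatrix}p&B\\d&q^T\end{bmatrix},\qquad R(i\omega)=\begin{bmatrix}0&0\\B^{-1}&0\end{bmatrix}+R_{1k}(i\omega)\begin{bmatrix}1\\-B^{-1}p\end{bmatrix}\begin{bmatrix}-q^TB^{-1}&1\end{bmatrix},$$

where $\|B^{-1}\|\le2$ and $\|p\|,\|q\|\le\frac12$. So $\|R(i\omega)\|\le2+\delta^{-k}$. The two cases together give $\beta(A)\ge\delta^k/2$.

The solution of $GX+XG^T=-e_ke_k^T$ is $\frac18$ times the tridiagonal matrix with diagonal $(1,2,\ldots,2,3)$ and off-diagonal entries 1. By (2.1) and Lemma 2.1,

$$1/\operatorname{sep}(A)\ge\delta^{1-2k}X_{11}=\delta^{1-2k}/8 .$$

If $\delta^k=4\varepsilon$, then $A/2$ has norm at most 1, distance at least $\varepsilon$, and separation at most $64\varepsilon^2/\delta$.

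When $n\ge2$ and $4\varepsilon\le1/144$, take the largest $k\le n$ with $\delta=(4\varepsilon)^{1/k}\le1/12$. Either $k=n$ or $\delta\ge1/144$, and the claim follows. In the remaining cases use the 1-by-1 matrix $-\varepsilon$. Q.E.D.

**3. BOUNDING $\beta_R(A)$.** We first compare the two distances. The perturbation in the following proof is the one that underlies Van Loan's Theorem 3.1.

LEMMA 3.1. If $A\in\mathbb R^{n\times n}$ is stable, then $\beta_R(A)^3\le2\|A\|\beta(A)^2$.

PROOF. Write $\beta=\beta(A)$. If $\beta=\sigma_{\min}(A)$ the claim follows from (1.1), so assume $\beta<\sigma_{\min}(A)$. Then $n\ge2$.

Choose a real $\omega$ and a unit vector $v$ with $\|(A-i\omega I)v\|=\beta$. After a change of phase, $v=cr+ist$, where $r,t$ are real and orthonormal and $c,s$ are real with $c^2+s^2=1$. With $a=t^TAr$ and $b=r^TAt$,

$$\begin{aligned}\beta^2&=c^2\|Ar\|^2+s^2\|At\|^2+2\omega cs(a-b)+\omega^2\\&\ge c^2\|Ar\|^2+s^2\|At\|^2-c^2s^2(a-b)^2 .\end{aligned}$$

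Define $p,q>0$ by $p^2=\|Ar\|^2-\beta^2$ and $q^2=\|At\|^2-\beta^2$. It follows that $cs\neq0$ and $(a-b)^2\ge p^2/s^2+q^2/c^2\ge(p+q)^2$. In particular, $|a|+|b|\ge p+q$.

Let $E=(at-Ar)r^T+(br-At)t^T$. Then $A+E$ leaves $\operatorname{span}\{r,t\}$ invariant and has trace zero there, so it is unstable. Hence

$$\beta_R(A)^2\le\|E\|_F^2=2\beta^2+p^2+q^2-a^2-b^2 .$$

By symmetry assume $p\le q$, and put $d=|a|-p$. Then $2pd\le a^2-p^2\le\beta^2$ and $b^2-q^2\ge2q(|b|-q)\ge-2qd$. Consequently

$$\beta_R(A)^2\le2\beta^2+2d(q-p)\le\beta^2(1+q/p).$$

Set $\xi=\beta_R(A)^2/\beta^2\ge1$. By (1.1), $p^2\ge(\xi-1)\beta^2$. Therefore

$$\|A\|^2\ge\beta^2+q^2\ge\beta^2\big(1+(\xi-1)^3\big)\ge\beta^2\xi^3/4,$$

where the last step uses convexity. This is the claim. Q.E.D.

Equality holds for $\left[\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right]$, and (1.2) shows that the exponents cannot be improved.

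For the rest of this section, $A$ is real and stable, $n\ge2$, $\|A\|\le1$, and $0<\varepsilon<\beta_R(A)$. Fix a real unit vector $u$ and put

$$y(z)=R(z)u,\qquad w(z)=\sqrt{1-\varepsilon^2\,y(z)^Ty(z)},$$

with the principal square root. Note that there is no conjugation in $y^Ty$. At each $z$ we may write

$$y=e^{i\theta}(Lv+iL'v'),\qquad L\ge L'\ge0,$$

with $v,v'$ real and orthonormal. If $\rho=\varepsilon\sqrt{L^2-L'^2}$, then

$$w^2=1-\rho^2e^{2i\theta},\qquad\big||w|^2-\rho^2\big|\le1. \tag{3.1}$$

LEMMA 3.2. The function $w$ is bounded and analytic on $\operatorname{Re}z\ge0$, and $\operatorname{Re}w>0$ there. For $s>0$ we have $0<w(s)\le1$. On the imaginary axis,

$$\varepsilon^2\|y\|^2\le|w|^2+3\qquad\text{and}\qquad|w|^2\le3/\varepsilon. \tag{3.2}$$

PROOF. Let $\operatorname{Re}z\ge0$. We claim that

$$\varepsilon|p^Ty|<1\quad\text{whenever $p$ is a real unit vector and $p^Ty$ is real.} \tag{3.3}$$

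Indeed, if $p^Ty\ne0$, then $E=up^T/(p^Ty)$ is real and $(A+E)y=zy$. So $1/|p^Ty|\ge\beta_R(A)$.

If $y^Ty$ is real, then $\operatorname{Re}y$ is orthogonal to $\operatorname{Im}y$. Taking $p$ parallel to $\operatorname{Re}y$ gives $\varepsilon^2y^Ty\le\varepsilon^2\|\operatorname{Re}y\|^2<1$. Thus $1-\varepsilon^2y^Ty$ omits $(-\infty,0]$. Since $y(s)$ is real and $y(\infty)=0$, the first assertions follow.

Next choose a unit $p\in\operatorname{span}\{v,v'\}$ orthogonal to $\operatorname{Im}y$. Then $|p^Ty|\ge L'$, so $\varepsilon L'<1$ by (3.3). Hence $\varepsilon^2\|y\|^2=\rho^2+2\varepsilon^2L'^2\le|w|^2+3$.

Finally, on the imaginary axis Lemma 3.1 gives $|w|^2\le1+\varepsilon^2/\beta(A)^2\le1+2/\varepsilon$. Q.E.D.

The next lemma is the source of the constant in Theorem 1.1.

LEMMA 3.3. There is an absolute constant $C_0$ such that, for all $\omega>0$,

$$|w(i\omega)|^2\le\frac{\operatorname{Re}w(i\omega)}{\sqrt2\,\omega}+C_0|w(i\omega)| .$$

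PROOF. All functions are evaluated at $i\omega$. We may assume $|w|\ge4$. Then $\varepsilon\le1/|w|$ by (3.2), and $\varepsilon L\ge\rho\ge|w|/2$ by (3.1). Define real numbers $t$ and $\tau$ by

$$t+i\omega\tau=1/(v^Ty)=e^{-i\theta}/L .$$

We first show that

$$|\tau|\ge\sqrt2\,\varepsilon\,(1-C/|w|). \tag{3.4}$$

For this we may assume $|\tau|\le2\varepsilon\le\frac12$. With $P=uv^T$ we have $(t+i\omega\tau)Py=u=(i\omega I-A)y$, that is,

$$(A+tP)y=i\omega(I-\tau P)y .$$

Define the real matrix $S=(I-\tau P)^{-1/2}$ by the binomial series. Then $S(A+tP)S$ has the eigenvalue $i\omega$, with eigenvector $S^{-1}y$. Since $\|S-I-\frac12\tau P\|_F=O(\tau^2)$,

$$\varepsilon<\|S(A+tP)S-A\|_F\le\tfrac12|\tau|\,\|PA+AP\|_F+O(|t|+\tau^2). \tag{3.5}$$

Multiplying $Ay=i\omega y-u$ by $e^{-i\theta}v^T$ and taking real parts gives $|v^TAv|\le1/L$. Therefore

$$\|PA+AP\|_F^2=\|A^Tv\|^2+\|Au\|^2+2(u^TAu)(v^TAv)\le2+2/L .$$

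Each of $|t|$, $1/L$ and $\tau^2$ is $O(\varepsilon/|w|)$, so (3.5) implies (3.4).

Now (3.1) gives

$$2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}(w^2)\ge\rho^2(1-\cos2\theta)=2\rho^2\sin^2\theta .$$

Hence $\operatorname{Re}w\ge\rho|\sin\theta|=\rho L\omega|\tau|\ge(|w|^2-1)\,\omega|\tau|/\varepsilon$. Inserting (3.4) completes the proof. Q.E.D.

PROOF OF THEOREM 1.1. With $\ell=\log(e/\varepsilon)$, we show that

$$\frac{\varepsilon^2}{\operatorname{sep}(A)}\le\min\Big\{\frac\ell{2\sqrt2\,\pi}+C\sqrt\ell,\ Cn\Big\}. \tag{3.6}$$

This extends to $\varepsilon=\beta_R(A)$ by continuity, and it is trivial for $n=1$. The theorem then follows by scaling.

Let $\mathcal I=\int_0^2|w(i\omega)|^2d\omega$. Using conjugate symmetry, (3.2), and $\|y(i\omega)\|\le1/(\omega-1)$ for $\omega\ge2$, we obtain

$$\frac{\varepsilon^2}{2\pi}\int_{-\infty}^\infty\|y(i\omega)\|^2d\omega\le\frac{\mathcal I+7}\pi .$$

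The vector $u$ is arbitrary, and $A^T$ satisfies the same hypotheses as $A$. By Lemma 2.1 it therefore suffices to prove

$$\mathcal I\le\frac\ell{2\sqrt2}+O(\sqrt\ell)\qquad\text{and}\qquad\mathcal I=O(n). \tag{3.7}$$

We apply the Poisson formula to powers of $w$, as in the classical proofs of the theorems of M. Riesz and Kolmogorov on conjugate functions (see Garnett (1981, Chapter III)). For $s>0$ and $\alpha\in\{\frac12,1,2\}$,

$$\int_0^\infty\operatorname{Re}\big(w(i\omega)^\alpha\big)\,k_s(\omega)\,d\omega=w(s)^\alpha\in(0,1],\qquad k_s(\omega)=\frac{2s}{\pi(s^2+\omega^2)}. \tag{3.8}$$

Note that $k_s\ge1/(\pi s)$ on $[0,s]$.

Since $|w|^2=2(\operatorname{Re}w)^2-\operatorname{Re}(w^2)$, equations (3.8) and (3.2) give $\int_0^\infty|w|^2k_s\,d\omega\le2\sqrt{3/\varepsilon}$. Taking $s=\sqrt\varepsilon$, we get

$$\int_0^{\sqrt\varepsilon}|w|^2d\omega\le2\sqrt3\,\pi .$$

Next integrate (3.8), with $\alpha=1$, against $ds/s$ over $[\sqrt\varepsilon/(2\ell),\,4\ell]$. For $\sqrt\varepsilon\le\omega\le2$ we have

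$$\int_{\sqrt\varepsilon/(2\ell)}^{4\ell}k_s(\omega)\frac{ds}s\ge\frac2{\pi\omega}\Big(\arctan2\ell-\arctan\frac1{2\ell}\Big)\ge\frac1\omega\Big(1-\frac2{\pi\ell}\Big).$$

Because $\operatorname{Re}w>0$, it follows that

$$\int_{\sqrt\varepsilon}^2\frac{\operatorname{Re}w}\omega\,d\omega\le\frac{\log(8\ell^2/\sqrt\varepsilon)}{1-2/(\pi\ell)}=\frac\ell2+O(\log2\ell).$$

Lemma 3.3 and the Cauchy–Schwarz inequality now give

$$\mathcal I\le\frac\ell{2\sqrt2}+O(\log2\ell)+C_0\sqrt{2\mathcal I},$$

which implies the first half of (3.7).

For the second half let $\Lambda=\max\{2C_0,80\}$. After denominators are cleared, $|w(i\omega)|^4=\Lambda^4$ is a polynomial equation in $\omega$ of degree at most $4n$. Since $w(\infty)=1$, the set $\{\omega>0\mid|w(i\omega)|>\Lambda\}$ consists of at most $4n$ bounded intervals.

Let $(a,b)$ be one of them. There $\operatorname{Re}(w^{1/2})\ge\sqrt{|w|/2}>\sqrt{40}>2\pi$, so (3.8) with $\alpha=\frac12$ and $s=b$ shows that $b-a<b/2$. By Lemma 3.3,

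$$|w|^2\le\sqrt2\,\frac{\operatorname{Re}w}\omega\le2\sqrt2\,\frac{\operatorname{Re}w}b\qquad\text{on }(a,b).$$

Equation (3.8) with $\alpha=1$ and $s=b$ now gives $\int_a^b|w|^2d\omega\le2\sqrt2\,\pi$. Hence $\mathcal I\le2\Lambda^2+8\sqrt2\,\pi n$. Q.E.D.

**4. THE EXTREMAL MATRICES.** To come close to equality in (3.6), a matrix should nearly attain Lemma 3.3 at all frequency scales between $\sqrt\varepsilon$ and 1. We achieve this with a damped system $\ddot y+cK\dot y+Ky=0$ whose natural frequencies form a geometric progression. Rational functions with geometrically spaced zeros and poles, such as the function $F$ below, are familiar from approximation theory; see Newman (1964).

Let $0<h\le h_0$, where $h_0$ is a sufficiently small absolute constant. Set $N=\lceil1/h\rceil$ and $c=\sqrt2\,h/\pi$. Let $\varepsilon$ be sufficiently small in terms of $h$, and let $m$ be an integer with

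$$N<m\le(1-2h)\,h^{-1}\log(1/\varepsilon). \tag{4.1}$$

Constants in $O_h(\cdot)$ depend only on $h$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ with $h$ fixed, uniformly in all other variables. In particular, a term $o(1)$ can be absorbed in $O(h)$.

For $k\in\mathbb Z$ put $x_k=x_1e^{-(k-1)h}$, where $x_1>0$ is determined by

$$x_1x_2\cdots x_N=\varepsilon\cosh(\pi^2/2h).$$

Then $x_1/\varepsilon^{1/N}$ depends only on $h$, and (4.1) gives

$$x_1=o(1),\qquad\varepsilon/x_m=O_h(\varepsilon^h)=o(1). \tag{4.2}$$

Define

$$F(x)=\frac{\prod_{k=1}^m(x-x_k)}{\prod_{k=N+1}^m(x+x_k)},\qquad\varphi(x)=\sin\Big(\frac\pi h\log\frac x{x_1}\Big),\qquad T(x)=\frac{\varepsilon\varphi(x)}{F(x)} .$$

The zeros of $\varphi$ are the $x_k$, and they are simple. So $T$ is analytic for $\operatorname{Re}x>0$ and real for $x>0$.

LEMMA 4.1. If $\operatorname{Re}x>0$, then $|T(x)|\le1$. There is a $\theta\in(0,1)$, depending only on $h$, such that $|T(x)|\ge1-2h$ if in addition $x_m/\theta\le|x|\le\theta x_1$.

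PROOF. The product

$$B(x)=\prod_{k\ge1}\frac{x-x_k}{x+x_k}\ \prod_{k\le0}\frac{x_k-x}{x_k+x}$$

converges locally uniformly off $(-\infty,0]$ and has the same zeros as $\varphi$. Hence $\log|\varphi/B|$ is harmonic there. It is invariant under $x\mapsto e^hx$, so it attains its extreme values on $\{\operatorname{Re}x\ge0,\ x\ne0\}$. By the maximum principle it attains them on the imaginary axis, where $|B|=1$. Thus

$$\sinh(\pi^2/2h)\le|\varphi/B|\le\cosh(\pi^2/2h)\qquad(\operatorname{Re}x>0).$$

Now

$$|T(x)|=\frac{|\varphi(x)/B(x)|}{\cosh(\pi^2/2h)}\ \prod_{k\le0\text{ or }k>m}\left|\frac{x-x_k}{x+x_k}\right|\ \prod_{k=1}^N\frac{x_k}{|x+x_k|}.$$

Every factor is at most 1, and the first is at least $\tanh(\pi^2/2h)\ge1-h$. For $x_m/\theta\le|x|\le\theta x_1$, summing geometric series shows that the two products are $1-O_h(\theta)$. Q.E.D.

Next we realize $1/F$ as an entry of a resolvent. Let $\mathcal D=\{x\mid\operatorname{Re}x>0,\ |x|<2h\}$ and $J=\sum_{j<N}e_je_{j+1}^T\in\mathbb R^{m\times m}$.

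LEMMA 4.2. There is a $K\in\mathbb R^{m\times m}$ with eigenvalues $x_1,\ldots,x_m$ such that $\|K-J\|=o(1)$, the $(1,N)$ entry of $(xI-K)^{-1}$ is $1/F(x)$, and

$$(xI-K)^{-1}=\frac{a(x)b(x)^T}{F(x)}+W(x).$$

Here $a$, $b$ and $W$ are rational with real coefficients, and on $\mathcal D$ they satisfy

$$\|a-e_1\|=O(h),\qquad\|b-e_N\|=O(h),\qquad\|W\|=o(1/\varepsilon).$$

PROOF. Expand $F$ in partial fractions:

$$F(x)=x^N-\sum_{j=1}^Np_jx^{j-1}-\sum_{k=N+1}^m\frac{r_k}{x+x_k}.$$

On the circle $|x|=2x_1$ we have $F=O_h(x_1^N)$. Cauchy's estimate for Laurent coefficients gives $p_j=O_h(x_1^{N-j+1})=o(1)$. Also,

$$|r_k|=\frac{\prod_{j=1}^m(x_j+x_k)}{\prod_{N<j\le m,\,j\ne k}|x_j-x_k|}\le2x_k\cdot2^Nx_1\cdots x_N\prod_{j\ge1}\coth^2(jh/2)=O_h(\varepsilon x_k).$$

By (4.2), for $x\in\mathcal D$,

$$\sum_k|r_k|=o(1),\qquad\sum_k\frac{|r_k|}{|x+x_k|^2}=O_h(\varepsilon/x_m)=o(1). \tag{4.3}$$

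Choose real $s_k,t_k$ with $s_kt_k=r_k$ and $|s_k|=|t_k|$. Regard $p,s,t$ as vectors in $\mathbb R^m$ whose remaining entries are zero, and set

$$K=J+e_N(p+s)^T+te_1^T-\operatorname{diag}(0,\ldots,0,x_{N+1},\ldots,x_m),$$

$$a(x)=\Big(1,\,x,\,\ldots,\,x^{N-1},\,\frac{t_{N+1}}{x+x_{N+1}},\,\ldots,\,\frac{t_m}{x+x_m}\Big)^T .$$

Then $\|K-J\|=o(1)$ and $(xI-K)a(x)=F(x)e_N$. So the eigenvalues of $K$ are $x_1,\ldots,x_m$.

Define $W=W(x)$ by

$$(Wf)_1=0,\qquad(Wf)_{j+1}=x(Wf)_j-f_j\ \ (j<N),\qquad(Wf)_k=\frac{f_k}{x+x_k}\ \ (k>N).$$

The vector $(xI-K)Wf$ agrees with $f$ except in entry $N$. More precisely,

$$(xI-K)W=I-e_Nb^T,\qquad b^T=e_N^T-(xe_N-p-s)^TW .$$

This gives the formula for $(xI-K)^{-1}$. Its $(1,N)$ entry is $1/F$, because $We_N=0$ and $a_1=b_N=1$.

On $\mathcal D$, the matrix $W$ is block diagonal with blocks of norm at most 2 and $1/x_m$. The three estimates now follow from (4.2) and (4.3). Q.E.D.

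THEOREM 4.3. With $h$, $\varepsilon$, $m$ and $K$ as above, the real matrix

$$A=\begin{bmatrix}0&I\\-K&-cK\end{bmatrix}$$

of order $2m$ is stable. There are an absolute constant $C_1$ and a number $m_h$, depending only on $h$, such that

$$\|A\|\le1+C_1h,\qquad\beta_R(A)\ge(1-C_1h)\,\varepsilon,\qquad\frac{\varepsilon^2}{\operatorname{sep}(A)}\ge(1-C_1h)\frac{(m-m_h)h}{2\sqrt2\,\pi}.$$

PROOF. The characteristic polynomial is $\prod_{k=1}^m(z^2+cx_kz+x_k)$, so $A$ is stable. Moreover, $\|A\|\le\max\{1,\|K\|\}+c\|K\|=1+O(h)$.

*The resolvent.* Let $z=i\omega$ with $0<\omega\le\sqrt h$, and put $g=1/(1+cz)$ and $x=g\omega^2$. Then $|x|\le h$, $\operatorname{Re}x>0$ and $\operatorname{Im}x=-c\omega\operatorname{Re}x$. Block inversion gives

$$R(z)=-g\begin{bmatrix}I\\zI\end{bmatrix}(xI-K)^{-1}\begin{bmatrix}gzI&I\end{bmatrix}+g\begin{bmatrix}cI&0\\-I&0\end{bmatrix}. \tag{4.4}$$

By Lemma 4.2 this can be written

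$$R(z)=-\frac{\hat a\hat b^T}{F(x)}+\hat W,\qquad\hat a=\begin{bmatrix}a\\za\end{bmatrix},\quad\hat b=g\begin{bmatrix}gzb\\b\end{bmatrix}, \tag{4.5}$$

where $\hat W$ is the right side of (4.4) with $W$ in place of $(xI-K)^{-1}$.

We must track imaginary parts to an accuracy proportional to $\omega$. For scalars, vectors and matrices, put

$$\|X\|_\omega=\|\operatorname{Re}X\|+\|\operatorname{Im}X\|/\omega,$$

where real and imaginary parts are taken entrywise. This is submultiplicative because $\omega\le1$. We have $\|z\|_\omega=1$ and $\|g-1\|_\omega=O(h)$.

Suppose that $X(\cdot)$ is analytic and bounded by $M$ on $\mathcal D$, and real at real points. Cauchy's estimate bounds its derivative by $M/\operatorname{Re}x$ on the segment from $\operatorname{Re}x$ to $x$. Hence

$$\|\operatorname{Im}X(x)\|\le c\,\omega M. \tag{4.6}$$

Applying this to $a-e_1$, $b-e_N$ and $W$, we find

$$\left\|\hat a-\begin{bmatrix}e_1\\ze_1\end{bmatrix}\right\|_\omega=O(h),\qquad\left\|\hat b-\begin{bmatrix}ze_N\\e_N\end{bmatrix}\right\|_\omega=O(h),\qquad\|\hat W\|_\omega=o(1/\varepsilon). \tag{4.7}$$

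Finally,

$$\varphi(x)=\sin(\Theta-i\kappa),\qquad\Theta=\frac\pi h\log\frac{|x|}{x_1},\qquad\kappa=\frac\pi h\arctan(c\omega), \tag{4.8}$$

and the choice of $c$ gives $\sinh\kappa=\sqrt2\,\omega\,(1+O(h))$.

*The distance.* Suppose that $E$ is real, $\|E\|_F\le\varepsilon$, and $i\omega\in\lambda(A+E)$ with $\omega\ge0$. By continuity of eigenvalues, it is enough to show that $\|E\|_F\ge(1-O(h))\varepsilon$. Necessarily $\varepsilon\|R(i\omega)\|\ge1$.

Up to a permutation similarity and an error of norm $o(1)$, $A$ is the direct sum of 2-by-2 nilpotent Jordan blocks and one nilpotent matrix depending only on $h$. So $\|R(i\omega)\|=O_h(1)$ for $\omega\ge\sqrt h$, and this range is excluded.

Letting $\omega\to0$ in (4.5), and using (4.7) and $|F(0)|=\varepsilon\cosh(\pi^2/2h)$, we get

$$\varepsilon\|R(0)\|\le O(1)/\cosh(\pi^2/2h)+o(1)<1 .$$

Thus $0<\omega<\sqrt h$.

An eigenvector $y$ of $A+E$ for $z=i\omega$ satisfies $y=R(z)Ey$. By (4.5), $(I-\hat WE)y=-\hat a\,(\hat b^TEy)/F(x)$. Since $\|\hat WE\|_\omega=o(1)$, we have $\hat b^TEy\ne0$ and

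$$-F(x)=\hat b^TE(I-\hat WE)^{-1}\hat a .$$

Insert (4.7), expand the inverse in a Neumann series, and use $\|z^2\|_\omega\le h$. This yields

$$\|F(x)+d\|_\omega=O(h\varepsilon),\qquad d=E_{m+N,1}+i\omega\,(E_{N,1}+E_{m+N,m+1}).$$

By Lemma 4.1 and (4.6), $|\operatorname{Re}T(x)|\le1$ and $|\operatorname{Im}T(x)|\le c\omega$. Multiplying by $T(x)$ therefore gives

$$\|\varepsilon\varphi(x)+d\operatorname{Re}T(x)\|_\omega=O(h\varepsilon). \tag{4.9}$$

On the real vector space $\mathbb C$, consider the norm

$$\nu(\zeta)=\Big((\operatorname{Re}\zeta)^2+\frac{(\operatorname{Im}\zeta)^2}{2\omega^2}\Big)^{1/2}\le\|\zeta\|_\omega .$$

The three entries of $E$ that occur in $d$ occupy distinct positions, so $\nu(d)\le\|E\|_F$. By (4.8),

$$\nu(\varphi(x))^2=\sin^2\Theta\cosh^2\kappa+\cos^2\Theta\,\frac{\sinh^2\kappa}{2\omega^2}\ge1-O(h).$$

Thus (4.9) implies $\|E\|_F\ge(1-O(h))\varepsilon$, as required.

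*The separation.* By (4.4), (4.8) and Lemma 4.2,

$$\varepsilon^2|R_{1,m+N}(i\omega)|^2=\frac{\varepsilon^2|g|^2}{|F(x)|^2}=\frac{|g|^2|T(x)|^2}{\sin^2\Theta+\sinh^2\kappa}.$$

The modulus $|x|=\omega^2/\sqrt{1+c^2\omega^2}$ increases with $\omega$, and $d\omega=(1+O(h))\,(h\omega/2\pi)\,d\Theta$.

The range $x_m/\theta\le|x|\le\theta x_1$ of Lemma 4.1 contains at least $m-m_h$ of the intervals $x_{k+1}\le|x|\le x_k$, for a suitable $m_h$. By (4.2), $\omega<\sqrt h$ on all of them. On each one, $\Theta$ increases by $\pi$, and $\omega=(1+O(h))\,\omega_k$, where $\omega_k$ is the value at an endpoint. The integral of $\varepsilon^2|R_{1,m+N}|^2$ over such an interval is therefore at least

$$(1-O(h))\,\frac{h\omega_k}{2\pi}\int_0^\pi\frac{d\Theta}{\sin^2\Theta+2\omega_k^2}=(1-O(h))\,\frac{h}{2\sqrt2\,\sqrt{1+2\omega_k^2}}=(1-O(h))\frac h{2\sqrt2}.$$

Negative frequencies contribute equally. Summing over the intervals and applying Lemma 2.1 gives the last assertion. Q.E.D.

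PROOF OF THEOREM 1.2. The lower bounds for $\operatorname{sep}_n$ and $\operatorname{sep}_\infty$ follow from (3.6). For the upper bounds, denote the prescribed distance by $\delta$.

Apply Theorem 4.3 with $\varepsilon=\delta(1+C_1h)/(1-C_1h)$, and divide the resulting matrix by $1+C_1h$. If $\delta$ is small in terms of $h$, and $m\ge m_h$ satisfies (4.1), we obtain

$$\frac{\delta^2}{\operatorname{sep}_{2m}(\delta)}\ge(1-O(h))\frac{(m-m_h)h}{2\sqrt2\,\pi}. \tag{4.10}$$

Take the largest $m$ allowed by (4.1), let $\delta\to0$, and then let $h\to0$. This proves the limit formula.

For the uniform estimate, fix $h$ at a small absolute value and put $\mu=\min\{n,\log(e/\delta)\}$. If $\mu$ exceeds a suitable absolute constant, then the largest $m\le n/2$ allowed by (4.1) satisfies $m\ge2m_h$ and $m\ge\mu/C$. In that case (4.10) applies and gives $\operatorname{sep}_n(\delta)=O(\delta^2/\mu)$.

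Otherwise $\mu$ is bounded, and it suffices to show that $\operatorname{sep}_2(\delta)=O(\delta^2)$. For $\delta\le\frac14$ this is shown by the matrix $A_{2\delta}/\sqrt2$ from (1.2). For $\delta>\frac14$ it is shown by the 1-by-1 matrix $-1$. Q.E.D.
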